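# Robust Closed-loop MPC with Dynamic Model Uncertainty: Exact Feasibility Is PSPACE-complete for One State and EXPTIME-complete for Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the complexity of the finite-horizon problem underlying robust closed-loop model predictive control (MPC). The plant is linear and time-varying, has polytopic constraints, and is perturbed by causal operators of bounded $\ell_\infty$ gain. The question is exact feasibility over all causal state feedback policies. The memory of the perturbations amounts to two extra variables, the running peaks of the state and the input, and we show that these can serve as the registers of a computation. As a result, the problem is PSPACE-complete for one state, already with one input and fixed uncertainty levels. It is EXPTIME-complete in every larger state dimension, with four inputs and uncertainty levels that depend on the instance. The latter result excludes a polynomial-time algorithm unconditionally. With memoryless perturbations, the one-state problem is solvable in polynomial time and the two-state problem lies in PSPACE. Our lower bounds use time-varying nominal matrices and do not exclude efficient approximation.

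## I. Introduction

Model predictive control (MPC) enforces constraints by planning over a finite horizon. When the model is inaccurate, the plan must be a feedback policy that works for every admissible error, and the first question is whether such a policy exists. For additive disturbances and memoryless polytopic errors, dynamic programming (DP) and scenario trees answer this exactly, but their size can explode with the horizon [2]–[4]. Practical methods give up exactness and use tubes [5] or affine policies [6].

Chen, Wang, Morari, Preciado and Matni [1] posed the problem for *dynamic* model errors, which may depend on all past states and inputs. They derived a sufficient condition through System Level Synthesis (SLS), and recorded that neither DP nor tube MPC covers errors with memory. They took the intractability of the general problem as the reason to accept conservatism, and noted that published examples are about the size of a double integrator. Further sufficient conditions for related error models have followed [7]–[9]. This leaves open how hard the problem is, whether it is hard for small plants, and whether memory matters. One might expect memory to help: on an infinite horizon, time-varying errors with memory admit an exact spectral radius test [10].

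The hardness results that we know of do not settle these questions. The classical NP-hardness results of robust control [11] and the coNP-completeness of verifying control invariance [12] let the dimension grow. The PSPACE-hard multistage robust problems in [13] have discrete decisions, and the undecidability of MPC stability [14] concerns infinite time. The closest results are for stochastic models. Single-item inventory control is #P-hard [15], and finite-horizon Markov decision processes are EXPTIME-complete when the horizon is written in binary [16]. Here the dimension is fixed, the horizon is no longer than the input, and there are no probabilities or stage costs.

Our contributions are the following.

1. For the error model of [1], we prove that exact feasibility is PSPACE-complete for a time-varying plant with **one state and one input**. This holds at fixed uncertainty levels, including the values $\epsilon_A=0.02$ and $\epsilon_B=0.05$ used in [1].
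2. With **two states** and four inputs, and with the uncertainty levels part of the input, we prove EXPTIME-completeness. Hence no polynomial-time method for this problem is free of conservatism.
3. We give an exact DP for errors with memory. We also give smaller upper bounds for memoryless errors, which identify memory as the source of both lower bounds.

Table I collects the results.

**Table I.** Exact feasibility of Problem 1, by state dimension $n$.

| Model uncertainty | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|
| With memory | PSPACE-complete | EXPTIME-complete | EXPTIME-complete |
| Memoryless | in P | in PSPACE | in EXPTIME |

Several ingredients are borrowed. Describing $\ell_\infty$-bounded operators through signal peaks is standard in $\ell_1$ robust control [10], and reachability under state-dependent disturbances is treated in [17]. The first reduction uses quantified subset sum [18], with averages in place of universal quantifiers as in [19]. The second combines the midpoint recursion of [20] with the idea behind Hartman's theorem on composing differences of convex functions [21]. The central new step is to carry out these computations in the memory of the model error.

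Section II states the problem and Section III develops the DP. Section IV contains the main results, Section V discusses their scope, and Section VI concludes.

**Notation**: $\|\cdot\|$ is the $\ell_\infty$ norm or the norm it induces, $x_{0:t}$ stacks $x_0,\dots,x_t$, and $[a]_+=\max\{a,0\}$. Data are rational and written in binary, and polytopes are given by inequalities. Symbols introduced inside a proof are local to it. We use that the truth of quantified 3-CNF formulas is PSPACE-complete and that P $\ne$ EXPTIME [22].

## II. Problem Formulation

Following [1], consider the plant
$$x_{t+1}=\hat A_tx_t+\hat B_tu_t+\Delta_{A,t}\,x_{0:t}+\Delta_{B,t}\,u_{0:t}+w_t, \tag{1}$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. Here $\Delta_{A,t}$ and $\Delta_{B,t}$ are the block rows of unknown block-lower-triangular matrices, and
$$\|\mathbf\Delta_A\|\le\epsilon_A,\qquad\|\mathbf\Delta_B\|\le\epsilon_B,\qquad\|w_t\|\le\sigma_w. \tag{2}$$

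**Problem 1.** The input consists of the matrices $(\hat A_t,\hat B_t)_{t<T}$, the levels $\epsilon_A,\epsilon_B,\sigma_w\ge0$, polytopes $\mathcal X,\mathcal U,\mathcal X_T$, and $x_0$. Decide whether some causal policy $u_t=\pi_t(x_{0:t},u_{0:t-1})$ ensures
$$x_t\in\mathcal X,\quad u_t\in\mathcal U\quad(0\le t<T),\qquad x_T\in\mathcal X_T$$
for every uncertainty satisfying (2).

**Remark 1.** This is the feasibility question for Problem 1 of [1], before the restriction to linear policies made there. The uncertainty is *memoryless* if $\mathbf\Delta_A$ and $\mathbf\Delta_B$ must be block diagonal. Unless we say otherwise, memory is allowed.

## III. Dynamic Programming with Memory

The past matters only through the running peaks $p_t=\|x_{0:t}\|$ and $s_t=\|u_{0:t}\|$. Write $\rho(p,s)=\sigma_w+\epsilon_Ap+\epsilon_Bs$.

Let $\varphi:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be convex and polyhedral. For $p,s\ge0$ put $J_T(x,p,s)=\varphi(x)$. For $t<T$ put $J_t=\infty$ if $x\notin\mathcal X$, and otherwise
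$$J_t(x,p,s)=\min_{u\in\mathcal U}\ \max_{\omega\in\{\pm1\}^n}J_{t+1}\big(\hat A_tx+\hat B_tu+\rho(p^+,s^+)\,\omega,\ p^+,\ s^+\big), \tag{3}$$
where $p^+=\max\{p,\|x\|\}$ and $s^+=\max\{s,\|u\|\}$.

**Theorem 1.** *Let $\mathcal X$ and $\mathcal U$ be polyhedra, and suppose that $\mathcal U$ is bounded or $\varphi\ge0$.*

1. *Each $J_t$ is convex, polyhedral and nondecreasing in $(p,s)$. The inner maximum in (3) is jointly convex in $(x,p,s,u)$.*
2. *Problem 1 with $\mathcal X_T=\{\varphi\le c\}$ is feasible if and only if $J_0(x_0,0,0)\le c$.*

*The same holds for memoryless uncertainty with $p^+=\|x\|$ and $s^+=\|u\|$.*

*Proof.* See Appendix.

We call $J_t$ the *value*, and the player who chooses $\omega$ the *adversary*.

## IV. Complexity of Robust MPC with Dynamic Uncertainty

### A. Upper Bounds

**Theorem 2.** *For any number of inputs, Problem 1 is*

1. *in EXPTIME, with or without memory;*
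2. *in PSPACE if $n=1$, or if $n=2$ and the uncertainty is memoryless;*
3. *in P if $n=1$ and either the uncertainty is memoryless or $\mathcal X,\mathcal U,\mathcal X_T$ are symmetric about the origin.*

*Proof.* See Appendix.

### B. Plants with One State

The peaks are awkward registers. They can only grow, and the dynamics see only their weighted sum. Still, a scalar plant can offer the adversary a real choice. Pushing the state up raises the state peak. Pushing it down forces the controller to defend a lower bound, which raises the input peak. Suitable gains make the two choices almost equally harmful. The input peak then accumulates a subset sum, while the state peak records the score.

**Theorem 3.** *Fix rationals $0<\epsilon_A\le1/50$ and $\epsilon_B>0$. Problem 1 is PSPACE-complete for $n=m=1$, even with $\sigma_w=0$ and constraint sets that are intervals with left endpoint $0$.*

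*Proof.* See Appendix.

### C. Plants with Two States

With a second state, the DP can execute exact operations on convex functions of two variables. A *program* starts from $V=0$ on $\mathbb R^2$ and applies instructions of three kinds:
$$\begin{aligned}
\text{(M)}\quad&V\mapsto\max_{e=\pm1}\,[V(q+c_e)+\ell_e(q)],\qquad \ell_{\pm1}\text{ affine},\\
\text{(A)}\quad&V\mapsto\tfrac12V(q_1+q_2,q_2)+\tfrac12V(q_1-q_2,q_2),\\
\text{(P)}\quad&V\mapsto\min_{|v|\le1}V(q+bv).
\end{aligned}$$
All resulting functions are convex and Lipschitz. The *direction* of an instruction is $c_1-c_{-1}$, $(1,0)$ or $b$, respectively. A program is *$\tau$-flat* if each direction $a$ satisfies $|a_2|\le\tau|a_1|$.

**Proposition 1.** *Given a rational $c$ and an $N^{-8}$-flat program with $N$ instructions and output $V$, it is EXPTIME-hard to decide whether $V(0)\le c$.*

**Proposition 2.** *From such a program and $c$, one can construct in polynomial time an instance of Problem 1 with $n=2$ and $m=4$ that is feasible if and only if $V(0)\le c$.*

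Both propositions are proved in the Appendix. They yield our main result.

**Theorem 4.** *For every fixed $n\ge2$, Problem 1 is EXPTIME-complete, with $\epsilon_A$ and $\epsilon_B$ part of the input. This holds even when $\sigma_w=0$, the sets $\mathcal X$ and $\mathcal X_T$ are boxes, and $\mathcal U=\{1\}\times[-1,1]^2\times[-2,2]$. In particular, no polynomial-time algorithm decides it.*

*Proof.* See Appendix.

## V. Discussion

**Conservativeness:** Suppose that a method tests feasibility by constructing, in polynomial time, a collection of linear or quadratic programs with linear constraints. The relaxation in [1] with a fixed hyperparameter grid is an example. If the method accepts only feasible instances, then by Theorem 4 it rejects some feasible two-state instance. No unproved hypothesis is involved.

**Role of memory:** Removing memory makes the one-state problem strictly easier unless P = PSPACE. It makes the two-state problem strictly easier unless PSPACE = EXPTIME. These equalities cannot both hold. Theorem 2 also shows that the asymmetric constraints in Theorem 3 are needed unless P = PSPACE.

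**Limitations:** The hard instances have time-varying, poorly conditioned matrices and very small feasibility margins. They do not rule out good approximation. We make no hardness claim for time-invariant nominal plants or for the problem restricted to linear policies.

## VI. Conclusion

We classified, by state dimension, the exact feasibility problem of robust closed-loop MPC for time-varying plants with $\ell_\infty$-bounded dynamic model errors. It is PSPACE-complete for one state and EXPTIME-complete for two or more. Whether the two-state problem remains EXPTIME-complete with a single input is left open.

## Appendix

### Proof of Theorem 1

Put $\eta_t=x_{t+1}-\hat A_tx_t-\hat B_tu_t$. Every admissible uncertainty gives $\|\eta_t\|\le\rho(p_t,s_t)$.

Conversely, take a trajectory with $\eta_t=\rho(p_t,s_t)\omega_t$ and $\|\omega_t\|\le1$. Choose signed coordinate vectors $e_t,f_t$ with $e_t^\top x_{0:t}=p_t$ and $f_t^\top u_{0:t}=s_t$. Then
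$$\Delta_{A,t}=\epsilon_A\omega_te_t^\top,\qquad\Delta_{B,t}=\epsilon_B\omega_tf_t^\top,\qquad w_t=\sigma_w\omega_t$$
reproduce the trajectory. They satisfy (2), since the induced norm is the largest absolute row sum. Thus Problem 1 is a game of perfect information in which the adversary picks $\omega_t\in[-1,1]^n$.

Suppose $J_{t+1}$ has the stated properties, and put
$$H(c,p,s)=\max_{\|\omega\|\le1}J_{t+1}(c+\rho(p,s)\omega,p,s).$$
The maximum is attained at a vertex, so $H$ is convex and polyhedral. It is nondecreasing in $(p,s)$, because both $J_{t+1}$ and the radius are. Hence $H(\hat A_tx+\hat B_tu,p^+,s^+)$ is jointly convex and polyhedral, and its minimum over $u$ is attained. Backward induction proves both parts. The memoryless case is identical. ∎

### Proof of Theorem 2

Let $\varphi$ be $0$ on $\mathcal X_T$ and $\infty$ elsewhere.

**Part 1.** Attach variables $(x,u,p,s)$ to each node of the tree of vertex sequences $\omega_0,\omega_1,\dots$. Impose the constraints and the state update in (3). Require $p\ge\|x\|$ and $s\ge\|u\|$, and require $p$ and $s$ to be nondecreasing along branches. By the monotonicity in Theorem 1, this linear program is feasible exactly when Problem 1 is. It has exponential size. Without memory, omit the condition along branches.

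**Part 2.** Call the number of vertices of a polytope in $\mathbb R^3$ its size. By Euler's formula, this is within a constant factor of the number of inequalities needed to describe it. Up to constant factors, intersections therefore add sizes, Minkowski sums multiply them, and projections do not increase them. Let $R$ bound the norms on $\mathcal X$ and $\mathcal U$.

For $n=1$, let $S_t$ be the set of $(x,p,s)$ with $p,s\le R$ and $J_t=0$. Define
$$\begin{aligned}
G&=\{(\hat B_tu,s):u\in\mathcal U,\ \|u\|\le s\le R\},\\
Z&=\{(c,p,s):(c\pm\rho(p,s),p,s)\in S_{t+1}\},\\
Y&=\{(c,p,s):\exists v,\ (v,s)\in G,\ (c+v,p,s)\in Z\}.
\end{aligned}$$
Then $S_t$ is obtained from $\{(x,p,s):x\in\mathcal X,\ |x|\le p,\ (\hat A_tx,p,s)\in Y\}$ by adding $\{0\}\times[-R,0]^2$ and intersecting with $p,s\ge0$.

The polygon $G$ has at most exponential size and can be listed in polynomial space. Eliminating $v$ describes $Y$ by a projection of $Z$, a projection of $G$, and at most one inequality for each pair of inequalities of $Z$ and $G$. So each time step multiplies the size by at most $2^{\mathrm{poly}}$.

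For $n=2$ without memory, the feasible states form a polygon $S_t$. Use
$$Z=\{(c,a):a\ge0,\ c+a[-1,1]^2\subseteq S_{t+1}\},\qquad G=\{(\hat B_tu,\epsilon_Bs):u\in\mathcal U,\ \|u\|\le s\le R\}.$$
Then $S_t$ is the projection of
$$\{(x,p):x\in\mathcal X,\ \|x\|\le p\le R,\ (\hat A_tx,\sigma_w+\epsilon_Ap)\in Z+(-G)\},$$
and the same size bound holds.

Vertices and inequalities can be converted into each other by trying all subsets of bounded cardinality. Each operation thus multiplies bit lengths by at most a constant, and uses space polylogarithmic in the length of its input. All lists have length $2^{\mathrm{poly}}$. Composing the $O(T)$ operations, with intermediate bits recomputed on demand, takes polynomial space.

**Part 3.** Without memory, the feasible states at each time form an interval. Seek intervals $I_t\subseteq\mathcal X$ with $x_0\in I_0$ and $I_T\subseteq\mathcal X_T$, and an admissible input for each endpoint of $I_t$ that sends it robustly into $I_{t+1}$. This is a linear program of polynomial size, and it is exact by convexity.

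With symmetric constraints, $J_t$ is even and convex in $x$, hence nondecreasing in $|x|$. The tree in Part 1 can then be replaced by a single path, with $x_0$ replaced by $|x_0|$ and $x_{t+1}\ge|\hat A_tx_t+\hat B_tu_t|+\rho(p_t,s_t)$. ∎

### Proof of Theorem 3

Membership follows from Theorem 2. For hardness, rescale the input so that $\epsilon_A=\epsilon_B=\epsilon\le1/50$. Until the last step, take $\mathcal X=\mathcal U=[0,\infty)$. Let $\varphi$ be a positive multiple of $x$ for $x\ge0$, and $\infty$ otherwise.

Write $\xi=(p,s)$ for the peaks, with $p$ including the current state, and put $r=p+s$. In a state update, $r$ also accounts for the current input.

**Step 1: a game with affine rewards.** Take a quantified 3-CNF formula. Use base-4 numbers with one digit per variable, in quantifier order from the most significant digit, followed by one digit per clause.

- Each variable contributes two items, one per literal. An item has a 1 in the digit of its variable and in the digits of the clauses containing its literal.
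- Each clause then contributes two items with a single 1 in its digit.
- The target $a^*$ has 1 in every variable digit and 3 in every clause digit.

Call the items $a_1,\dots,a_K$. They satisfy $1/2\le2^{t-K}a_t\le4/3$. The first item of a universally quantified variable is *universal*, and all others are *existential*. The corresponding players decide in order whether to take each item.

Digit sums are at most 2 for variables and 5 for clauses. Reading from the least significant digit shows that the total equals $a^*$ only if every digit sum matches. Hence the existential player can force the total $a^*$ exactly when the formula is true.

Put $\eta=10^{-4}$, $d_t=\eta2^{-K}a_t$ and $q^*=1+\eta2^{-K}a^*$. Let $\mathrm{op}_t(A,A')$ be $\max\{A,A'\}$ for an existential item and $(\kappa_tA+A')/(\kappa_t+1)$ for a universal one. The weights $1\le\kappa_t\le2^{O(K)}$ are fixed in Step 4. Define
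$$g_K(q)=-(q-q^*)^2,\qquad g_{t-1}(q)=\mathrm{op}_t\big(g_t(q),\,g_t(q+d_t)\big).$$
If the formula is true, then $g_0(1)=0$. Otherwise
$$g_0(1)\le-\eta^24^{-K}\prod_t(1+\kappa_t)^{-1}\le-\Gamma$$
for an explicit $\Gamma=2^{-O(K^2)}$.

Let $\Pi_t(q)=(q-q^*+\sum_{i>t}d_i)^2$. Then $\ell_t=\Pi_{t-1}-\Pi_t$ is affine, and $V_t=g_t+\Pi_t$ satisfies
$$V_K=0,\qquad V_{t-1}(q)=\mathrm{op}_t\big(V_t(q)+\ell_t(q),\ V_t(q+d_t)\big). \tag{4}$$
On $[0,3]$, the values and Lipschitz constants of $V_t$ and $\ell_t$ are bounded by absolute constants.

**Step 2: one round of the plant.** Item $t$ is played in five time steps:
$$\begin{aligned}
\text{(S1)}\quad x^+&=Bu+\epsilon r\omega,\\
\text{(S2)}\quad x^+&=(1/\epsilon-1/2)\,x+Bu+\epsilon r\omega,\\
\text{(S3)}\quad x^+&=\tfrac{\epsilon}{\theta-\epsilon}\,y+\epsilon r\omega,\\
\text{(S4)}\quad x^+&=\tfrac{\theta-\epsilon}{\epsilon}\,x+\epsilon r\omega,\\
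\text{(S5)}\quad x^+&=\epsilon\big(\alpha x+(1+\beta)u\big)+\epsilon r\omega.
\end{aligned}$$
Here $y=kx$ in an existential round and $y=Bu$ in a universal round. The parameters will satisfy $\theta\in[0.06,0.17]$, $\alpha\in[1,2]$ and $\beta>0$. Since (S1) ignores $x$, the value after round $t$ is, for $x\ge0$, a convex nondecreasing function $W_t(\xi)$.

*Step (S5).* Robust nonnegativity means $\alpha x+(1+\beta)u\ge p+s^+$. As $u\le s^+$, it forces
$$s^+\ge\max\{s,\ (p-\alpha x)/\beta\}. \tag{5}$$
The least feasible input attains equality and gives $x^+\le2\epsilon\max\{\alpha x,\,p+s^+\}$. If $s^+\le p$, this leaves the state peak unchanged.

*Steps (S3)–(S5).* Let $\xi$ be the peaks before (S3), and define
$$\xi^{\uparrow}(y)=(y+\theta r,\ s),\qquad\xi^{\downarrow}(y)=(p,\ s^{\downarrow}),\qquad s^{\downarrow}=[p-\alpha(y-\theta r)]_+/\beta,$$
$$\Psi(\xi,y)=\max\{W_t(\xi^{\uparrow}(y)),\,W_t(\xi^{\downarrow}(y))\}.$$
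The function $\Psi$ is convex in $y$. By repeating one sign in (S3) and (S4), the adversary obtains $x\ge y+\theta r$ or $x\le y-\theta r$. By (5), the value given $y$ is at least $\Psi(\xi,y)$.

Equality holds if producing $y$ does not raise $s$ and
$$0\le y-\theta r\le p\le y+\theta r\le\tfrac32p,\qquad s\le s^{\downarrow}\le p. \tag{6}$$
Indeed, $\theta\ge3\epsilon$ keeps the result of (S3) in $[0,p]$. The result of (S4) ranges over $[y-\theta r,y+\theta r]$, and by convexity only the endpoints matter. The upper endpoint becomes the state peak, and then (5) does not raise $s$ because $\alpha\ge1$. The lower endpoint leads to the peaks $\xi^{\downarrow}(y)$.

*Steps (S1)–(S2).* Now let $\xi$ be the peaks at the start of the round, and put $\hat\xi=(2r,s)$. Nonnegativity requires $Bu\ge\epsilon r$ in (S1). Playing $\omega=1$ twice therefore forces $x\ge2\epsilon r$ and then $x\ge2r$, and the latter $x$ is the new state peak.

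Conversely, the controller can place the midpoints of these two steps at $\epsilon r$ and $(2-\epsilon)r$, with inputs in $[0,2r/B]$. If $2r/B\le s$, the input peak is unchanged. Step (S3) is then reached with $x$ equal to the state peak and lying in $[(2-2\epsilon)r,2r]$.

**Step 3: parameters.** Define
$$\mu_t=8\eta2^{-t},\qquad\nu_t=1+2\mu_t,\qquad L_t(\xi)=\mu_tp+\nu_ts,$$
$$M_0=L_0(1,1),\qquad c_t=\nu_td_t/M_{t-1},\qquad M_t=(1+c_t)M_{t-1}.$$
Then $\nu_t,M_t\in[1,1.003]$ and $L_t(\hat\xi)=L_{t-1}(\xi)$. Put $B=6/\mu_{K+1}$ and $\delta=2^{-CK^2}$ for a large absolute constant $C$. Below, the constants in $O(\delta)$ and $O(\delta^2)$ are at most $2^{O(K)}$.

For peaks $\xi$ before (S3) in round $t$, write $L=L_t(\xi)$ and $q=M_{t-1}s/L$. Choose $k,\theta,\alpha,\beta$ so that, identically in $\xi$,
$$\xi^{\uparrow}(kp)=\Big(p+\frac{c_t+\delta(1+c_t)\ell_t(q)}{\mu_t}L,\ s\Big),\qquad\xi^{\downarrow}(kp)=\Big(p,\ s+\frac{c_t}{\nu_t}L\Big). \tag{7}$$
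Both right-hand sides are linear in $\xi$, with nonnegative coefficients. Comparing coefficients gives
$$\theta=\frac{c_t\nu_t}{\mu_t}+O(\delta),\qquad k=1+c_t-\theta+O(\delta),$$
$$\frac1\alpha=k-\theta+\frac{\theta c_t\mu_t}{\nu_t(1+c_t)},\qquad\beta=\frac{\alpha\theta}{1+c_t}.$$
Since $d_t/\mu_t\in[1/16,1/6]$, these lie in the promised ranges. For $y=kp$ and $s\le2p/3$, every inequality in (6) holds with slack at least $2^{-O(K)}p$.

**Step 4: the value.** We claim that, with $q=M_ts/L_t(\xi)$,
$$W_t(\xi)=\frac{L_t(\xi)}{M_t}\Big(1+\delta V_t(q)+O(\delta^2)\Big)\qquad\text{whenever }q\ge1-\frac t{2K}. \tag{8}$$
In this region $q\le2$ and $s\ge\mu_Kr/3$, so $2r/B\le s$.

To start the induction, append an existential round $K+1$ with $k=1$ and $\theta=1/10$. Choose $\alpha,\beta$ so that $p+s^{\downarrow}=10L_{K+1}/\mu_{K+1}$. This gives $1/\alpha=0.9+0.09\mu_{K+1}/\nu_{K+1}$ and $\beta>0$. The horizon ends after its step (S5).

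At the lower endpoint, the optimal worst-case terminal state is $2\epsilon(p+s^{\downarrow})\ge20\epsilon p$. At the upper endpoint it is at most $6\epsilon p$. The analysis of (S1)–(S2) then gives the worst-case terminal state $20\epsilon L_K(\xi)/\mu_{K+1}$. Scale $\varphi$ so that $W_K=L_K/M_K$.

Assume (8) for $t$, and take $\xi$ in the region for $t-1$. Put $L=L_t(\hat\xi)=L_{t-1}(\xi)$ and $q=M_{t-1}s/L$. Let $\hat p=2r$ and
$$y=k\hat p+v(1+c_t)L/\mu_t,\qquad|v|\le C_1\delta,$$
where $C_1$ is a large absolute constant. Set $\kappa_t=\nu_t\alpha/(\mu_t\beta)$, which lies in $[1,2^{O(K)}]$.

By (7), the values of $L_t$ at the two successors of $\hat\xi$ are
$$(1+c_t)L\,(1+\delta\ell_t(q)+v)\qquad\text{and}\qquad(1+c_t)L\,(1-\kappa_tv).$$
Their coordinates $M_ts/L_t$ are $q+O(\delta)$ and $q+d_t+O(\delta)$. Thus (8) applies to both, and
$$\frac{M_{t-1}}L\Psi(\hat\xi,y)=1+\max\big\{v+\delta(V_t(q)+\ell_t(q)),\ -\kappa_tv+\delta V_t(q+d_t)\big\}+O(\delta^2). \tag{9}$$

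In an existential round, $\Psi(\xi,kp)$ is nondecreasing in $\xi$ by (7). Step 2 therefore gives $W_{t-1}(\xi)=\Psi(\hat\xi,k\hat p)$, which is the case $v=0$.

In a universal round, the value before (S3) depends only on the peaks and is nondecreasing. So $W_{t-1}(\xi)$ equals that value at $\hat\xi$. Expression (9) is larger at $v=\pm C_1\delta$ than at $v=0$. By convexity, the global minimizer of $\Psi(\hat\xi,\cdot)$ lies in this window. There (6) holds and $y/B\le s$, so the value equals the minimum. Equating the two terms in (9) produces the weighted average $\mathrm{op}_t$.

In both cases (4) gives (8) for $t-1$. Each round at most doubles the error constant and adds $2^{O(K)}$ to it, so it remains $2^{O(K)}$.

**Step 5: conclusion.** Start at $x_0=1$ with one step of the form (S5), using $\alpha=0$ and $\beta=1$. By (5), the overall value is
$$W_0(1,1)=1+\delta\big(\Pi_0(1)+g_0(1)\big)+O(\delta^2).$$
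For large $C$, this is at most $1+\delta(\Pi_0(1)-\Gamma/2)$ exactly when the formula is false. The corresponding sublevel set of $\varphi$ is an interval $\mathcal X_T=[0,\bar x]$.

Any successful policy has $2\epsilon(p+s)\le\bar x$ at the last step. We may therefore truncate $\mathcal X$ and $\mathcal U$ to $[0,\bar x/\epsilon]$. All data have polynomial length, and PSPACE is closed under complement. ∎

### Proof of Proposition 1

A *circuit* is a sequence of convex functions $f_0=0,f_1,\dots,f_k$ on $[-1,1]$, each given by a gate
$$f_j(y)=\min_{|z|\le1/2}\ \max_l\,\big[f_{a_l}(y)+f_{b_l}(z)+\ell_l(y,z)\big], \tag{10}$$
with $a_l,b_l<j$ and $\ell_l$ affine. Gates can add affine functions and take maxima.

If the circuit contains $y\mapsto\nu y$ with $0<\nu<1$, and a function $g$ with $|g|\le1/2$, then one gate produces
$$\nu g(y)=\min_{|z|\le1/2}\max\{\nu z,\ g(y)+\nu z-z\}. \tag{11}$$
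For a fixed $\lambda\ge2$, we can thus multiply such functions by $\nu_j=\lambda^{-2^{j+1}}$ using $O(j+1)$ gates.

**Step 1: a machine as a scalar orbit.** Take a machine with one one-way tape that decides an EXPTIME-complete language. Arrange that its computation table becomes entirely blank after acceptance, and that its head idles forever after rejection. Number the table symbols $0,\dots,S-1$, with $0$ the blank. Each cell is a fixed function $\phi$ of the three cells above it.

Pad the rows to length $P+1$, with one blank on the left and blanks on the right. Here $P=2^{\mathrm{poly}}$ is a power of two well above the running time. Concatenating the rows gives a sequence with
$$a_{i+P}=\phi(a_{i-2},a_{i-1},a_i),\qquad a_{-2}=a_{-1}=0.$$
Put $\lambda=100S^3$ and
$$y_i=\lambda^{-1}\Big(S^2a_{i-2}+Sa_{i-1}+\sum_{j=0}^{P-1}a_{i+j}\lambda^{-j}\Big)\in[0,1/100].$$
The number $y_0$ has polynomial length, and $y_{2P^2}=0$ exactly when the machine accepts. Moreover $y_{i+1}=\lambda(y_i-c_w)$ for $w=(a_{i-2},a_{i-1},a_i)$, where
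$$c_w=\lambda^{-1}\big(S^2w_1+Sw_2+w_3-(S^2w_2+Sw_3)/\lambda-\lambda^{-P}\phi(w)\big).$$
These numbers satisfy $|c_w|\le1/100$ and are at least $0.99/\lambda$ apart.

**Step 2: doubling.** Put $\mu=1/10$. We construct $\mu$-Lipschitz functions $F^j_\pm$ such that, for all $i$,
$$F^j_\pm(y_i)=y_i^2-\nu_j\big(y_{i+2^j}^2\mp\mu y_{i+2^j}\big). \tag{12}$$
Let
$$F^0_\pm(y)=\max_w\,[\,2c_wy-c_w^2\pm\mu(y-c_w)/\lambda\,].$$
The maximizing $c_w$ is the one nearest to $y\mp\mu/(2\lambda)$. At $y=y_i$, the correct $c_w$ is within $0.06/\lambda$ of that point. This proves (12) for $j=0$.

Each line in this maximum has slope of modulus less than $\mu$. It has the form $A_0(y)+\lambda^{-P}(A_1(y)+\lambda^{-P}A_2)$, with fixed affine $A_0,A_1$, a constant $A_2$, and $|A_1|+|A_2|\le1/2$. Hence (11) builds it with polynomially many gates.

Next define
$$F^{j+1}_\pm(y)=\min_{|z|\le1/2}\ \max_{e=\pm}\,\big[F^j_e(y)+\nu_j\big(F^j_\pm(z)-e\mu z\big)\big].$$
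By (12) and the Lipschitz bound, $|F^j_\pm(z)-e\mu z|\le1/2$ on $[-1,1]$, so (11) applies. The new functions are again $\mu$-Lipschitz.

At $y=y_i$, with $y'=y_{i+2^j}$, the expression being minimized is
$$y_i^2-\nu_jy'^2+\nu_j\big(\mu|y'-z|+F^j_\pm(z)\big).$$
The Lipschitz bound makes $z=y'$ a minimizer. Substituting (12) at $y'$ proves (12) for $j+1$.

Taking $2^j=2P^2$, the machine accepts exactly when $F^j_+(y_0)\le y_0^2$. It remains to turn circuits into flat programs.

**Step 3: maxima of many translates.** Given a program for $V$, a box $\Omega$ and $0<\tau\le1$, we can append $d+2$ $\tau$-flat instructions whose output on $\Omega$ is
$$\max_{l\le d}\,[V(q+c_l)+\ell_l(q)].$$
Let $L\ge1$ bound the Lipschitz constants of $V$ and the $\ell_l$. Let $R$ bound $\|c_l\|$, $|\ell_l(0)|$ and the norms on $\Omega$. Put $D=8R/\tau$ and $E=24dL$.

Read a sequence of instructions (M) as moves of a maximizing player with current position $q$.

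- The player first pays $E(D/2-q_1)$.
- For each $l$ in turn, the player may accept the reward $\ell_l(q)+E(D/2-q_1)$ and move by $c_l+(D,0)$.
- The player finally moves by $(-D,0)$ and receives $V$.

These instructions are $\tau$-flat. Accepting only offer $l$ gives the desired term, which is at least $V(q)-3LR$. Accepting none gives at most $V(q)+LD-3ED/8$, which is smaller.

A second or later acceptance occurs at a position with $q_1\ge3D/4$ and $\|q\|\le2dD$. It changes the total by at most $5dLD-ED/4<0$. This proves the claim. The new global Lipschitz constant is $O(d^2L)$.

**Step 4: storing the circuit.** Add a sufficiently large multiple of $\max\{0,z-\frac12,-z-\frac12\}$ to each gate objective. We may then minimize over $|z|\le1$ in (10), with an interior minimizer. Give $f_0$ the trivial gate, and fix an integer $I\ge1/\tau$.

For $\sigma=0,\dots,k$, we construct a program with the following property:

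> For $j\le\sigma$, on the set where $q_1+(I+\sigma)q_2=4j+y$, $|y|\le1$ and $|q_2|\le2k+1$, the output is $2^{-\sigma}f_j(y)$ plus a known affine function.

For $\sigma=0$ the zero function works. Given the program for $\sigma$, put $i=I+\sigma$ and use the coordinates
$$Y=q_1+(i+1)q_2,\qquad Z=q_1+(i-1)q_2.$$
Apply (A). At $Y=4a+y$ and $Z=4b+z$, with $a,b\le\sigma$ and $|y|,|z|\le1$, we have $|q_2|=|Y-Z|/2\le2k+1$. The result there is $2^{-\sigma-1}(f_a(y)+f_b(z))$ plus a known affine function.

Consequently, for $j\le\sigma+1$, each term of gate $j$, scaled by $2^{-\sigma-1}$, agrees on $\{|Y-4j|\le1,\ |Z|\le1\}$ with a translate of this result plus an affine function. Add $Q(jY-2j^2)$ to all terms of gate $j$. At $Y=4j+y$, this addition exceeds that for $j'\ne j$ by
$$Q\big(2(j-j')^2+(j-j')y\big)\ge Q.$$
Choose an integer $Q$ exceeding twice a bound on all the terms before the addition, over a box containing these sets. Take the maximum of all terms by Step 3. On the set for $j$, only the terms of gate $j$ matter.

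Now apply (P) with $b=(4k+2)(i+1,-1)$, which is $\tau$-flat. It keeps $Y$ fixed and moves $Z$ by up to $8k+4$. This covers $[-1,1]$ from every relevant starting point, since $|Z|=|Y-2q_2|\le8k+3$. The gate's interior minimizer is a global minimizer in $Z$ by convexity. This proves the property for $\sigma+1$.

Each layer multiplies the Lipschitz and coefficient bounds by a factor whose bit length is bounded by a fixed polynomial. The construction therefore takes polynomial time. A final translation moves the query point to $0$. The number $N$ of instructions does not depend on $\tau$, so we may take $\tau=N^{-8}$. ∎

### Proof of Proposition 2

We may assume that $N$ exceeds an absolute constant, since programs of bounded length can be evaluated by linear programming. Put $\gamma=N^{-2}$. Number the instructions so that $V_N=0$ and instruction $t$ turns $V_{t+1}$ into $V_t$.

Rescale $(q_1,q_2)$ by $(\lambda\gamma^2,\lambda)$ for a small $\lambda$, and then scale down the function values and the threshold $c$. After this:

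- instruction (A) averages $V(q_1\pm\gamma^2q_2,q_2)$;
- the direction of instruction $t$ is a multiple of $(1,\tau_t)$ with $|\tau_t|\le\gamma^2$;
- all vectors $c_e,b$, all coefficients of the $\ell_e$, and all Lipschitz constants of the $V_t$ are at most $\gamma^2$.

Put $\tau_N=0$.

**Step 1: conventions.** Take $\sigma_w=0$, $\epsilon_A=\epsilon=\gamma^2$ and $\epsilon_B=\epsilon\gamma$. Write the state as $(h,z)$ and the input as
$$(1,v,v',u)\in\{1\}\times[-1,1]^2\times[-2,2].$$
The constant input supplies affine terms and ensures $s\ge1$, so only $u$ can raise $s$. The uncertainty radius is $\epsilon r$ with $r=p+\gamma s$. For now there are no state constraints.

Put $\xi=(p,s,z)$, with $p$ including the current state. Constants in $O(\cdot)$ are absolute, and for affine maps the notation refers to their coefficients.

All assertions concern points $\xi$ with $s\ge1$ in boxes around $(1,1,0)$, whose radii grow by $C\gamma$ per time step. Each step below moves $\xi$ by $O(\gamma)$, for every vertex $\omega$ and all inputs near those named. For suitable $C$, successors thus lie in the next box, and all radii are $O(1/N)$.

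Call a function of $\xi$ *regular* if it differs from $p+s+z$ by an $O(\gamma)$-Lipschitz function. Call an affine map of $\xi$ *balanced* if it fixes $s$, equals the identity up to $O(\gamma)$, and the coefficients of $s$ in its $p$- and $z$-components sum to $O(\gamma^2)$. The inverse of a balanced map is balanced.

We use three observations.

*Local optimality.* By Theorem 1, a locally optimal input is globally optimal.

*Loads.* A load is a step that makes the first state coordinate $O(\epsilon)$ and sets $z^+=z+\epsilon r\omega_2$. It does not change $p$. We record its first coordinate in units of $\epsilon/K$, for any chosen $K>0$, so that the uncertainty in $h$ reads $Kr\omega_1$. The next matrix converts the units back.

*Disposal.* In the step after a load, we may replace $h$ by $h+2K(1+v)$. Suppose that the value without this option increases with $h$ near the point produced by $\omega_1=1$. By convexity, the controller adds nothing there. After $\omega_1=-1$ it can add $2Kr$ and reach the same point. Hence $\omega_1=1$ is a worst case.

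**Step 2: a branching gadget.** Suppose the subsequent value is a regular function of $\xi$. Let $f$ be affine, and let $f,k_0,k_1,k_2$ be $O(\gamma^2)$. Use the load
$$h^+=r\omega_1+\frac{k_0v-f(z)}{1+2\gamma},$$
followed by
$$(h^+,z^+)=\big((1+2\gamma)h+2f(z),\ z\big)+(\gamma,-k_1)\,v+\beta u+\epsilon r\omega.$$
Here $\beta=(-k_2,\gamma)$ for a gadget of type M, and $\beta=(\gamma,-k_2)$ for type A. Let $e$ and $v_0$ be the choices of $\omega_1$ and $v$ in the load.

In the second step, $h^+$ has sign $e$. For $|u|$ at most slightly above $s$,
$$|h^+|\ge p+2\gamma p-\gamma-O(\gamma^2)>p.$$
So $eh^+$ is the new state peak, and regularity makes $\omega=(e,1)$ worst.

The controller's optimum is $v=-e$, with $u=-s$ for type M and $u=-es$ for type A. Indeed, moving either input inward increases the value at rate $\gamma+O(\gamma^2)$. Moving $u$ outward raises $s$, and increases the value at rate $1-O(\gamma)$. The resulting value increases with $z$, so $\omega_2=1$ is worst in the load.

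Put $\tilde z=z+2\epsilon r$ and $\Lambda=1+2\gamma+\epsilon$. Since $2f(z+\epsilon r)-f(z)=f(\tilde z)$, the gadget leaves $s$ unchanged and produces
$$\begin{aligned}
\text{M:}\quad&p^+=\Lambda r-\gamma+e\big(f(\tilde z)+k_2s+k_0v_0\big),&&z^+=\tilde z-\gamma s+ek_1,\\
\text{A:}\quad&p^+=\Lambda r-\gamma-\gamma s+e\big(f(\tilde z)+k_0v_0\big),&&z^+=\tilde z+e(k_1+k_2s).
\end{aligned} \tag{13}$$
The remaining choices are $v_0$, by the controller, and then $e$, by the adversary. Let $\Theta(\xi)$ denote (13) without the terms containing $e$. For both types, $\Theta$ is balanced and raises $p$ by at most $3\gamma$.

**Step 3: a gadget that updates $p$ and $z$.** Let $\Xi$ be balanced and raise $p$ by at least $\gamma$. Let $b=O(\gamma^2)$ be a displacement of $(p,z)$. Suppose the subsequent value, restricted to states with $h=p$, is a regular function $G$. We obtain the value $\min_{|v'|\le1}G(\Xi(\xi)+bv')$.

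Load $h^+=r\omega_1$. Then apply, with disposal,
$$(h^+,z^+)=A(h,z)+a+\beta u+bv'+\epsilon r\omega.$$
Choose $A,a,\beta$ so that the result is the $(p,z)$-part of $\Xi(\xi)+bv'$ when $u=-s$ and $\omega=(1,1)$ in both steps. This is possible because $(r,z+\epsilon r,s)$ are linear coordinates for $\xi$. Since $p=r-\gamma s$ and $\Xi$ is balanced,
$$A=I+O(\gamma),\qquad\beta=O(\gamma),\qquad\beta_1+\beta_2=\gamma+O(\gamma^2).$$

Near these choices, $h^+$ exceeds the old peak for both signs of $\omega_1$. Thus $G$ applies, and $\omega=(1,1)$ is worst. For each $v'$, raising $u$ from $-s$ increases the value at rate $\gamma+O(\gamma^2)$, and lowering it increases the value at rate $1-O(\gamma)$. So $u=-s$ is optimal.

The resulting value increases with the loaded $h$ and $z$. This justifies disposal and the choice $\omega_2=1$ in the load. The value before the gadget is regular and depends only on $\xi$.

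**Step 4: a gadget that updates $s$.** Suppose $h=p$ and the subsequent value is a regular function of $\xi$. Let $\psi(\xi)=s+\gamma+O(\gamma^2)$ be affine. Load
$$h^+=Kr\omega_1+(\text{an affine function of }h,z),$$
chosen to equal $(1-\epsilon)p+2\psi(\xi)$ when $\omega_1=1$. The coefficient of $s$ determines $K>0$, and the remaining coefficients can be matched because $h=p$. Then apply, with disposal,
$$h^+=h-(2+\epsilon\gamma)u+\epsilon r\omega_1,\qquad z^+=z+\epsilon r\omega_2.$$

For $u$ near $\psi>s$, the new input peak is $u$ and $r=p+\gamma u$. The worst new state peak is therefore $p+2[\psi-u]_+$. The value has slope $-1+O(\gamma)$ in $u$ to the left of $\psi$, and slope $1+O(\gamma)$ to the right. So $u=\psi$ is optimal.

The optimal value increases with the loaded $h$ and $z$, so $\omega=(1,1)$ is worst in the load. The gadget realizes
$$\xi\mapsto\big(p,\ \psi,\ z+\epsilon(2p+\gamma s+\gamma\psi)\big), \tag{14}$$
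and the value before it is regular on states with $h=p$.

**Step 5: executing an instruction.** Define affine coordinates $\chi_t(\xi)=(g,q_1,q_2)$ by
$$g=p+s+\tilde z-2-6\gamma t,\qquad q_1=\tilde z,\qquad q_2=s-1-\gamma t+\tau_t\tilde z.$$
Round $t$ runs the gadgets of Steps 2, 3 and 4 in this order. We claim that the value at its start is exactly
$$g+V_t(q). \tag{15}$$
This function is regular, so the hypotheses of the gadgets hold by backward induction.

In the coordinates $\chi_t\circ\Theta^{-1}$, increments $(\Delta p,\Delta z)$ in (13) change $g$ by $\Delta p/\Lambda+\Delta z$ and change $q$ by $\Delta z\,(1,\tau_t)$. We choose the branching gadget, and a map $\Gamma$ to follow it, according to the instruction.

*Instruction (M).* Put $a=(c_1-c_{-1})/2$ and $\bar\ell=(\ell_1+\ell_{-1})/2$. Type M with $k_0=0$ realizes
$$(g,q)\mapsto(g+e\ell(q),\ q+ea)$$
for any affine $\ell=O(\gamma^2)$. Take $\ell=(\ell_1-\ell_{-1})/2-\bar\ell(a)+\bar\ell(0)$ and
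$$\Gamma(g,q)=\big(g+\bar\ell(q),\ q+(c_1+c_{-1})/2\big).$$
The composite is $(g+\ell_e(q),\,q+c_e)$, with $e$ chosen by the adversary.

*Instruction (A).* Here $\tau_t=0$. Use type A with $f=0$, $k_0=\gamma^2$ and $k_1+k_2s=\gamma^2q_2$, and let $\Gamma$ be the identity. The resulting value is
$$g+\min_{|v_0|\le1}\max_{e=\pm1}\big[e\gamma^2(q_2+v_0/\Lambda)+V_{t+1}(q_1+e\gamma^2q_2,q_2)\big].$$
Since $q_2=O(1/N)$, the controller can equalize the two terms. This gives their average.

*Instruction (P).* Use type M with $f=k_0=k_1=k_2=0$, and put $\Gamma(g,q)=(g,q+bv')$. Since $b$ is parallel to $(1,\tau_t)$, this displacement does not change $s$. The input $v'$ of Step 3 can therefore supply it.

It remains to realize $\Xi'=\chi_{t+1}^{-1}\circ\Gamma\circ\chi_t\circ\Theta^{-1}$ for $v'=0$. The definition of $\chi_t$ gives
$$\Xi'=\Theta^{-1}+(5\gamma,\gamma,0)+O(\gamma^2).$$
Write $(p',s',z')=\Xi'(\xi)$ and define
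$$\Xi(\xi)=\big(p',\ s,\ z'-\epsilon(2p'+\gamma s+\gamma s')\big).$$
This map is balanced and raises $p$ by at least $\gamma$, so Step 3 realizes it. Apply Step 4 with $\psi=s'\circ\Xi^{-1}=s+\gamma+O(\gamma^2)$. By (14), the composite is exactly $\Xi'$. This proves the induction step for (15).

**Step 6: the two ends.** After round $N-1$, apply Step 3 with $\Xi(\xi)=\xi+(\gamma,0,0)$ and $b=0$. Now $h=p$. As in Step 4, one final load can be chosen whose value for $\omega_1=1$ is the coordinate $g$ of $\chi_N(\xi)$. Let $\varphi$ be this loaded coordinate. This gives (15) for $t=N$.

Start at $x_0=(1,-2\epsilon(1+\gamma))$. With the constant input counted, $p=s=1$, so $g=0$ and $q=0$. The overall value is $V_0(0)$.

Finally, $\mathcal U$ is bounded, so all trajectories stay in a box of radius $2^{\mathrm{poly}}$. Take this box as $\mathcal X$, and its intersection with $\{\varphi\le c\}$ as $\mathcal X_T$. Theorem 1 gives the equivalence. All coefficients are computed in polynomial time. ∎

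### Proof of Theorem 4

Membership is part of Theorem 2. For $n=2$, hardness follows from Propositions 1 and 2, whose construction has the stated constraint sets. For $n>2$, add coordinates with zero nominal dynamics and loose box constraints. Their magnitudes are at most $\epsilon r\le p$, because $p\ge1$ and $s\le2$, so they do not affect the peaks. The last assertion follows from P $\ne$ EXPTIME. ∎
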